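\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{{\noindent\it Proof}\quad}{\hfill $\square$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\List}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{An Entropy Law for the Computational Cost of Exact Kalman Filtering with Independent Random Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An anti-delay Kalman filter usually absorbs late packets by replaying its buffer, at a cost proportional to the delay. This paper determines how much computation is necessary. Suppose that packet delays are independent, with a fixed distribution for each sensor, and let $\Ent$ be the sum of the Shannon entropies of these distributions. Then the least long-run average number of arithmetic operations per step that produces the exact minimum-variance estimate is of order $1+\Ent$. This holds for every delay distribution, bounded or not, and for every time-varying linear Gaussian model with invertible dynamics, positive definite covariances and nonzero measurement matrices. The constants depend only on the dimensions and the number of sensors. The upper bound is attained by a multiscale buffer that uses no delay statistics. The lower bound holds even for nonlinear programs that know all delays in advance and obtain their gains for free. For a slowly moving scalar target and affine programs, it persists at an accuracy that is inverse polynomial in the maximum delay.
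\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{ehicles} that track a common target exchange measurements over links whose delays vary from packet to packet. Each vehicle therefore receives its data out of order, and must still produce a current estimate at every sampling step on a small on-board processor.

The standard remedy is a buffer. Packets carry time stamps, and the Kalman filter (KF) is rerun from the oldest instant affected by a new arrival \cite{schenato,shi}. Yu \emph{et al.} \cite{yu} combine this method with finite-time consensus in a vehicle-borne sensor network. With maximum delay $d_t$, their filter repeats about $d_t$ updates at each step. They identify complexity as the obstacle to practical use and lower the cost of the fusion weights, but the replay remains. Their work prompts the question studied here: how much computation does a delay force on a filter?

In target tracking, avoiding the replay is known as the out-of-sequence measurement problem. An exact update for a lag of one step is given in \cite{bs}. The update of \cite{bcm} handles a longer lag in a single step but is approximate. Optimal updates for general lags \cite{zlz,zb} work through the instants between sampling and arrival, and cost linear in the delay is still reported in recent designs \cite{li}.

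Faster methods follow from results in other areas. Filtering steps compose associatively \cite{sg}, and tree-structured probabilistic models admit updates in logarithmic time \cite{delcher}. The finger tree of \cite{fiba} maintains any associative product in amortized time $O(\log d)$ for insertions at distance $d$ from an end of the window. That paper also proves an $\Omega(\log d)$ lower bound for general-purpose aggregation under the worst arrival order, by a reduction from sorting. It does not bound the arithmetic of a KF, which can index its buffer by time stamp and exploit subtraction, inversion and the structure of one particular model.

To our knowledge, no lower bound that grows with the delay was known for the arithmetic cost of the KF, and the optimal cost for a given delay distribution had not been identified. The contributions are as follows.
\begin{enumerate}
\item A multiscale buffer computes the exact estimate and covariance for every delay pattern. When each sensor has a fixed delay distribution, its average cost is bounded in terms of the entropy $\Ent$ of these distributions, however long the delays are.

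\item For independent delays, a matching lower bound is proved for every such family of distributions and every model satisfying Assumptions \ref{a:noise} and \ref{a:model}. For fixed dimensions and number of sensors, the optimal cost is thus $\Theta(1+\Ent)$. This is the main result (Theorem \ref{t:main}).

\item For a scalar random walk with process variance $d_t^{-2}$, the lower bound extends to affine programs whose excess mean-square error is at most a small multiple of $d_t^{-10}$.

\item On a fixed strongly connected digraph that forwards measurements with independent uniform link delays, the largest delay compatible with exact filtering is exponential in the average processing budget.
\end{enumerate}

The buffer uses the recursion over time familiar from offline dynamic algorithms \cite{eppstein}, and its guarantee is close in spirit to the unified bound for search structures \cite{unified,skipsplay}. The lower bound uses the information-transfer accounting of \cite{pd}, which is related to \cite{wilber}. The new step is to show that random delays force this transfer in every nondegenerate Kalman model.

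Section \ref{s:prelim} states the problem, and Section \ref{s:alg} gives the algorithm. Section \ref{s:analysis} proves the entropy law and its extensions. Sections \ref{s:ex} and \ref{s:concl} contain examples and conclusions.

\section{Preliminaries and notations}\label{s:prelim}
\subsection{Problem statement}
For $k\ge0$, the target and the $n$ sensors obey
\begin{align}
x_{k+1}&=\varPhi_kx_k+w_k,\\
y_k^i&=H_k^ix_k+v_k^i,\qquad i=1,\dots,n,
\end{align}
where $x_k\in\mathbb{R}^{n_x}$ and each $y_k^i$ has dimension at most $n_y$.

\begin{assumption}\label{a:noise}
The vectors $x_0\sim N(\mu_0,P_0)$, $w_k\sim N(0,Q_k)$ and $v_k^i\sim N(0,R_k^i)$ are independent, and $R_k^i\succ0$.
\end{assumption}

\begin{assumption}\label{a:model}
Every $\varPhi_k$ is invertible, $P_0\succ0$, $Q_k\succ0$, and $H_k^i\ne0$.
\end{assumption}

Assumption \ref{a:model} is used only for lower bounds. No observability, stability or uniformity in $k$ is required.

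Fix one receiving node. The \emph{packet} $(i,s)$ contains $y_s^i$ and its time stamp. It is sampled at instant $s$ and received at step $s+d_s^i$, where $d_s^i\in\{0,1,\dots\}\cup\{\infty\}$ and $\infty$ means loss. The array $(d_s^i)$ is the \emph{delay pattern}. For a given pattern, let $S_k$ be the set of packets received by step $k$. At step $k$ the node must output
\begin{equation}
\hat x_k=\E\big[x_k\mid y_s^i,\ (i,s)\in S_k\big].
\end{equation}
The error covariance of this estimate is denoted by $\hat P_k$.

\begin{assumption}\label{a:delay}
The delays are mutually independent and independent of the state and the noises. The probabilities $p_j^i=\Pr(d_s^i=j)$ do not depend on $s$.
\end{assumption}

The \emph{delay entropy} is
\begin{equation}
\Ent=\sum_{i=1}^n\sum_{0\le j<\infty}p_j^i\log\frac1{p_j^i}\in[0,\infty].
\end{equation}

\begin{definition}\label{d:cost}
Fix a model, a horizon $T$ and a delay pattern. A \emph{program} is a finite sequence of operations, divided into steps $0,\dots,T-1$. An operation produces one real number by applying a differentiable function to at most two operands. An operand is a coordinate of a measurement already received, or the result of an earlier operation. The outputs of step $k$ are results of operations in that step. The program is \emph{exact} if it outputs $\hat x_0,\dots,\hat x_{T-1}$ on a nonempty open set of measurement values.

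The \emph{optimal cost} $C_T$ is the expectation, over the delay pattern, of the length of the shortest exact program, divided by $T$.
\end{definition}

The program may depend arbitrarily on the model and on all delays, including future ones. Gains, covariances, storage and addressing are therefore free. An algorithm that branches on the data is also covered, provided it follows one branch on some open set.

\subsection{Buffer elements}
An \emph{element} $e=(A,b,C,\eta,J)$, with $C,J\succeq0$, represents the kernel
\[
\exp\big(\eta^\top x-\tfrac12x^\top Jx\big)\,N(dx';Ax+b,C)
\]
up to a positive constant factor.

\begin{lemma}[\!\!{\cite[Lemma 8 and Appendix I]{sg}}]\label{l:monoid}
Composition of kernels is an associative product $\otimes$ on elements. With $M=(\Id+C_1J_2)^{-1}$, the components of $e_1\otimes e_2$ are
\begin{align*}
A&=A_2MA_1,\qquad b=A_2M(b_1+C_1\eta_2)+b_2,\\
C&=A_2MC_1A_2^\top+C_2,\\
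\eta&=A_1^\top M^\top(\eta_2-J_2b_1)+\eta_1,\\
J&=A_1^\top M^\top J_2A_1+J_1.
\end{align*}
\end{lemma}

A product costs $O(n_x^3)$ operations, and the identity is $\mathbf1=(\Id,0,0,0,0)$. The \emph{dynamics element} of instant $s\ge1$ is $(\varPhi_{s-1},0,Q_{s-1},0,0)$, and that of instant $0$ is $(0,\mu_0,P_0,0,0)$. A packet with data $(y,H,R)$ has the element $(\Id,0,0,H^\top R^{-1}y,H^\top R^{-1}H)$.

The buffer has one \emph{slot} $e_s$ for each instant, initially $\mathbf1$. At step $s$ it receives the dynamics element. It is then multiplied on the right by each packet sampled at $s$, when that packet arrives. Right multiplication of $(0,b,C,0,0)$ by these two kinds of element performs the KF prediction and update. Hence, after the arrivals of step $k$,
\begin{equation}\label{e:product}
e_0\otimes e_1\otimes\dots\otimes e_{T-1}=(0,\hat x_k,\hat P_k,0,0).
\end{equation}

In what follows, logarithms have base $2$, $0\log(1/0)=0$, and intervals of instants, steps or lags consist of integers. The identity matrix is $\Id$, and vector norms are Euclidean.

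\section{Multiscale anti-delay KF algorithm}\label{s:alg}
Let $T=2^h$ with $h\ge1$. An interval $[m2^\ell,(m+1)2^\ell)\subseteq[0,T)$ is called an \emph{$\ell$-block} when it indexes slots, and an \emph{$\ell$-epoch} when it indexes steps. An $\ell$-block is \emph{open} if one of its slots has been written in the current $\ell$-epoch, and \emph{closed} otherwise. The root block $[0,T)$ is always open. Every closed block stores the product of its slots, and every $0$-block stores its slot.

Runs of unchanged slots are summarized by ordered lists $\List_h,\dots,\List_0$, each of which partitions $[0,T)$. The list $\List_h$ consists of the root. For $\ell<h$, the lists satisfy two rules.
\begin{enumerate}
\item The auxiliary list $\List_\ell'$ is $\List_{\ell+1}$ with each open $(\ell+1)$-block replaced by its two halves.
\item The list $\List_\ell$ keeps each open $\ell$-block of $\List_\ell'$ as a separate item. The other entries are bundled into \emph{groups} of at most four consecutive entries. Each group stores the product of its entries.
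\end{enumerate}

\begin{algorithm}[t]
\caption{Multiscale anti-delay KF, step $k$}
\label{alg}
\begin{algorithmic}
\REQUIRE Before step $0$, all blocks store $\mathbf1$ and only the root is open.
\STATE \textbf{Step 1:} Let $\ell$ be the largest integer below $h$ such that $2^\ell$ divides $k$. For $r=0,\dots,\ell$, close every open $r$-block, recomputing its product from its halves if $r\ge1$. Then, for $r=\ell,\dots,0$, rebuild $\List_r$ by cutting $\List_r'$ into groups of four, the last possibly shorter.
\STATE \textbf{Step 2:} Process the dynamics element of instant $k$, and then each new packet, as follows. Let $e$ be the element and $s$ its instant.
\FOR{each closed block $B\ni s$, from largest to smallest}
\STATE Let $r$ be its level, and open it. In $\List_r$, replace the group covering $B$ by $B$ itself and the fewest groups that hold the other entries of $\List_r'$ in the same range.
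\ENDFOR
\STATE Set $e_s\leftarrow e_s\otimes e$.
\STATE \textbf{Step 3:} Multiply the items of $\List_0$ in order, and output the components $b$ and $C$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} maintains this structure. To describe its cost, define the \emph{arrival diagram} $\mathcal D\subseteq[0,T)^2$. It contains $(s,k)$ if $s=k$, or if some packet sampled at $s$ is received at $k$. Let $N(\mathcal D)$ be the number of squares $B\times I$ that meet $\mathcal D$, where $B$ is a block and $I$ is an epoch of the same level.

\begin{theorem}\label{t:alg}
Under Assumption \ref{a:noise}, for every delay pattern, Algorithm \ref{alg} outputs $\hat x_k$ and $\hat P_k$ at each step $k<T$. In total it uses $O(N(\mathcal D)+nT)$ products $\otimes$ and pointer operations, with an absolute constant.
\end{theorem}

\begin{proof}
A slot is written only after all blocks containing it have been opened. It then lies in no closed block and in no group, so all stored products remain valid. Step 1 recomputes blocks from valid halves and groups from valid entries. Since $\List_0$ partitions $[0,T)$ in order, Step 3 evaluates \eqref{e:product}.

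We next show that an opening replaces one group by a block and at most three groups. At the first opening for a given element, the group covers at most four entries. At each later opening, one of its entries has just been replaced by at most three groups and two halves, so it covers at most eight. Removing the opened block leaves two runs with at most seven entries in all, and these fit into three groups. With linked lists and a pointer from each entry to its group, an opening therefore costs $O(1)$. The blocks to be opened are found by walking upward from the slot.

For an $\ell$-epoch $I$, let $\op(I)$ be the number of open $\ell$-blocks at its end, and let $\len(I)$ be the length of $\List_\ell$ at its end. Neither count decreases during $I$. Also $\op(I)\ge1$ and $\sum_I\op(I)=N(\mathcal D)$, where the sum is over all epochs of all levels. Suppose $I$ is a half of the epoch $I'$. When $\List_\ell$ is rebuilt, $\List'_\ell$ has at most $\len(I')+\op(I')$ entries. Each opening adds at most three items, so
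\[
\len(I)\le\tfrac14\big(\len(I')+\op(I')\big)+4\op(I).
\]
The top epoch has $\len=\op=1$, and every $I'$ has two halves. Summing gives
\[
\sum_I\len(I)\le\tfrac12\sum_I\len(I)+\tfrac92N(\mathcal D),
\]
that is, $\sum_I\len(I)\le9N(\mathcal D)$. Rebuilding, opening, closing and output cost $O(\len(I))$ for each epoch. Initialization and the writes cost $O(nT)$.
\end{proof}

\begin{remark}
If all finite delays are at most $d$, a power of two, the structure can be rebuilt every $d$ steps on the last $d$ and the next $d$ slots. Older slots are final and are kept as a single product. This adds $O(1)$ amortized products per step and limits storage to $O(d)$ elements.
\end{remark}

\section{Complexity analysis}\label{s:analysis}

\begin{theorem}[Entropy law]\label{t:main}
Under Assumptions \ref{a:noise}--\ref{a:delay},
\begin{equation}\label{e:main}
\gamma(1+\Ent)\le\liminf_{T\to\infty}C_T\le\sup_TC_T\le\Gamma(n+\Ent),
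\end{equation}
where $\gamma>0$ depends only on $n_x$ and $n$, and $\Gamma=O((n_x+n_y)^3)$. Algorithm \ref{alg} attains the upper bound, including its covariance computations, without knowing the $p_j^i$ or any future delay. If $\Ent=\infty$, then $C_T\to\infty$.
\end{theorem}

The next three subsections prove this theorem.

\subsection{Upper bound}
Let $T=2^h$. Fix a sensor $i$, a lag $j$ and an $\ell$-epoch. The probability that some packet of sensor $i$ is received in this epoch with delay $j$ is at most $\min\{1,2^\ell p_j^i\}$. All such packets lie in at most two $\ell$-blocks. The diagonal $s=k$ meets fewer than $2T$ squares. Hence
\begin{align*}
\E N(\mathcal D)&\le2T+2T\sum_{i,j}\sum_{\ell\ge0}\min\{2^{-\ell},p_j^i\}\\
&\le2T+2T(\Ent+3n),
\end{align*}
because $\sum_{\ell\ge0}\min\{2^{-\ell},p\}\le p\log(1/p)+3p$ for $0\le p\le1$. Forming a packet element costs $O((n_x+n_y)^3)$ operations, so Theorem \ref{t:alg} gives the upper bound in \eqref{e:main}. Other horizons are rounded up to a power of two, which at most doubles the bound.

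\begin{remark}
This argument does not use independence between delays. Theorem \ref{t:alg} also gives two bounds that hold for individual patterns. If each sensor's packets arrive in sampling order, its points form a monotone chain, which meets at most $2T/2^\ell$ squares of level $\ell$. The amortized cost is then $O(n)$ products per step. If all finite delays are at most $d_t$, each level has at most $(n+1)T$ squares, and a level with $2^\ell>d_t$ has at most $2T/2^\ell$. The amortized cost is then $O(n\log(d_t+2))$.
\end{remark}

\subsection{Rank bounds for a fixed delay pattern}
The lower bound rests on the following effect. Suitable measurement values change the smoothed trajectory on a short stretch of the past and leave the current estimate unchanged. The change becomes visible when a late packet lands on that stretch. A program must therefore store it and read it back.

Put $K=8n_x$. A \emph{scale} is one of the numbers $L=K,K^2,\dots$. A \emph{period} of scale $L$ is an interval of steps $I=[mL,(m+1)L)\subseteq[0,T)$. Split it into consecutive equal parts $I_1,\dots,I_K$, and write $I_{<u}=I_1\cup\dots\cup I_{u-1}$. The estimates are affine in the measurements. Let $r(I,u)$ be the rank of the Jacobian of $(\hat x_k)_{k\in I_u}$ with respect to the measurements received in $I_{<u}$.

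The first lemma is the accounting of \cite{pd}, with rank in place of entropy.

\begin{lemma}\label{l:transfer}
Every exact program has at least $\frac12\sum_{I,u}r(I,u)$ operations, where $I$ ranges over all periods.
\end{lemma}

\begin{proof}
Date each value by the step in which it is received or computed. Let $V(I,u)$ be the set of uses, by operations in $I_u$, of operands dated in $I_{<u}$. The outputs in $I_u$ are differentiable functions of these operands, of values dated before $I$, and of measurements received in $I_u$. Only the first kind can depend on measurements received in $I_{<u}$. By the chain rule, $r(I,u)\le|V(I,u)|$.

Two steps lie in different parts of at most one period, so the sets $V(I,u)$ are disjoint. Each operation accounts for at most two uses.
\end{proof}

For a packet $a=(i,s)$, write $s_a=s$ and $R_a=R_s^i$. Let $E_a$ map a trajectory $z=(z_0,z_1,\dots)$ to $H_s^iz_s$. For a set $S$ of packets sampled no later than $t$, the conditional precision matrix of $(x_0,\dots,x_t)$ is
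\[
\Omega_t(S)=\Omega_t(\emptyset)+J(S),\quad J(S)=\sum_{a\in S}E_a^\top R_a^{-1}E_a.
\]
By Assumption \ref{a:model}, it is positive definite and block tridiagonal. Its off-diagonal blocks, $-Q_s^{-1}\varPhi_s$ and their transposes, are invertible. If the measurements change by $(y_a)$, then $\hat x_t$ changes by the last block of the solution $\xi$ of
\begin{equation}\label{e:normal}
\Omega_t(S_t)\,\xi=\sum_{a\in S_t}E_a^\top R_a^{-1}y_a.
\end{equation}
We call $\xi_t$ the \emph{response} at step $t$ to the input $(y_a)$.

\begin{definition}
A \emph{window} for a period $I$ is an interval of instants $W\subseteq[0,\min I]$ together with disjoint subintervals $W_1<\dots<W_K$, its \emph{columns}. The \emph{cell} $(u,c)$ is the set of packets sampled in $W_c$ and received in $I_u$. The window is \emph{rich} if each of its $K^2$ cells contains packets from at least $2n_x+1$ different instants.
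\end{definition}

Fix $I$. Let $\Omega$ denote $\Omega_t(S)$, where $S$ is the set of packets received before $I$ and $t>\min I$. The block rows of $\Omega$ up to index $\min I$ do not depend on $t$.

\begin{lemma}\label{l:bump}
Let $W=[\alpha,\beta]$ be rich. There exist $u\ge2$ and a trajectory $z$, with $z_s=0$ unless $\alpha<s<\beta$, such that:
\begin{enumerate}
\item $\Omega z=\sum_{a\in\mathcal A}E_a^\top g_a$ for some vectors $g_a$, where $\mathcal A$ is the set of packets sampled in $W$ and received in $I_{<u}$;
\item $E_bz\ne0$ for some packet $b$ received in $I_u$.
\end{enumerate}
\end{lemma}

Such a $z$ is a discrete analogue of a B-spline with knots in $\mathcal A$.

\begin{proof}
For a trajectory $f$ supported in $W$, let $Gf$ be the trajectory on $[0,\beta+1]$ that vanishes up to $\alpha$ and satisfies $(\Omega Gf)_s=f_s$ for $s\in W$. It exists and is unique, because row $s$ determines block $s+1$ from the two preceding blocks. Define the linear map
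\[
\psi(f)=\big((Gf)_\beta,(Gf)_{\beta+1}\big)\in\mathbb R^{2n_x}.
\]
Solving the rows forward or backward gives, for $s\in W$:
\begin{itemize}
\item[(a)] If $f$ vanishes before $s$, then $Gf$ vanishes up to and including $s$.
\item[(b)] If $f$ vanishes after $s$ and $\psi(f)=0$, then $Gf$ vanishes from $s$ on.
\item[(c)] If $\psi(f)=0$, then $Gf$, extended by zero, satisfies $\Omega Gf=f$ in every row. If also $f\ne0$, then $f^\top Gf=(Gf)^\top\Omega Gf>0$.
\end{itemize}

Let $F_{uc}$ be the sum of the ranges of $E_a^\top$ over the packets of cell $(u,c)$, and let $U_{uc}=\psi(F_{uc})$. We claim that some cell satisfies both
\begin{equation}\label{e:good}
U_{uc}\subseteq\sum_{u'<u,\ c'<c}U_{u'c'},\qquad
U_{uc}\subseteq\sum_{u'<u,\ c'>c}U_{u'c'}.
\end{equation}
Follow a diagonal $u-c=\mathrm{const}$ with $u$ increasing. Each cell that violates the first inclusion enlarges the sum of the spaces met so far, so the diagonal has at most $2n_x$ such cells. The same holds for the second inclusion along $u+c=\mathrm{const}$. At most $4n_x(2K-1)<K^2$ cells violate an inclusion, which proves the claim.

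Fix a cell satisfying \eqref{e:good}. Since the window is rich and the measurement matrices are nonzero, $\dim F_{uc}>2n_x$. Choose a nonzero $f\in F_{uc}$ with $\psi(f)=0$. Write $f=\sum_af_a$ over the packets of the cell, with $f_a$ in the range of $E_a^\top$. By (c), $\sum_{a,b}f_b^\top Gf_a>0$. Hence $E_bGf_a\ne0$ for some packets $a,b$ of the cell, and (a) gives $s_b>s_a$.

By \eqref{e:good}, there are
\[
f^-\in\sum_{u'<u,\ c'<c}F_{u'c'},\qquad f^+\in\sum_{u'<u,\ c'>c}F_{u'c'}
\]
with $\psi(f^-)=\psi(f^+)=\psi(f_a)$. Put $z=G(f^--f^+)$. By (c), $z$ has the required support and $\Omega z=f^--f^+$, which is the first assertion. At instant $s_b$, the trajectory $Gf^+$ vanishes by (a), and $G(f^--f_a)$ vanishes by (b). Thus $E_bz=E_bGf_a\ne0$. Finally, $z\ne0$ forces $u\ge2$.
\end{proof}

Given a family of disjoint windows for $I$, a \emph{collision} is an unordered pair of packets that are sampled in the union of the windows and received at the same step of $I$. A window is \emph{useful} if it is rich and no packet sampled in it belongs to a collision.

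\begin{lemma}\label{l:rank}
The sum $\sum_ur(I,u)$ is at least the number of useful windows.
\end{lemma}

\begin{proof}
For a useful window, take $u$, $z$, $\mathcal A$ and $g_a$ from Lemma \ref{l:bump}. Consider the input
\begin{equation}\label{e:test}
y_a=E_az+R_ag_a\ \ (a\in\mathcal A),\qquad y_a=0\ \ (a\notin\mathcal A).
\end{equation}
For $t\in I_u$, the right side of \eqref{e:normal} is $(\Omega+J(\mathcal A))z$. Let $\mathcal B_t$ be the set of packets sampled in $W$ and received in $I_u$ by step $t$. Since $z$ vanishes outside $W$,
\[
\Omega_t(S_t)z=\big(\Omega+J(\mathcal A)+J(\mathcal B_t)\big)z.
\]
As $z_t=0$, the response is
\begin{equation}\label{e:response}
\xi_t=-\big(\Omega_t(S_t)^{-1}J(\mathcal B_t)z\big)_t.
\end{equation}

Let $\tau$ be the first step of $I_u$ at which a packet $b$ with $E_bz\ne0$ is received. By \eqref{e:response}, the response in $I_u$ is zero before $\tau$. Since $b$ is in no collision,
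\[
f:=J(\mathcal B_\tau)z=E_b^\top R_b^{-1}E_bz.
\]
This vector is supported at $s_b<\tau$, and it is nonzero because $z^\top f>0$. Put $\zeta=\Omega_\tau(S_\tau)^{-1}f$. If $\zeta_\tau=0$, then rows $\tau,\tau-1,\dots,s_b+1$ give $\zeta_{\tau-1}=\dots=\zeta_{s_b}=0$. Then $f^\top\Omega_\tau(S_\tau)^{-1}f=f^\top\zeta=0$, which is impossible. So the response at $\tau$ is nonzero.

Different useful windows have different steps $\tau$. For each $u$, the response sequences of the windows assigned to $u$ therefore start at different steps and are linearly independent.
\end{proof}

\subsection{Lower bound for random delays}
Put $\lambda_j=\sum_ip_j^i$ for finite $j$. The \emph{mass} of a set of lags is the sum of its $\lambda_j$, and the total mass is at most $n$. A \emph{segment} of scale $L$ is an interval of lags $[mL,(m+1)L)$. It is \emph{heavy} if its mass is at least $1/L$, and \emph{light} otherwise. Let $\nu_L$ be the number of heavy segments and $\sigma_L$ the total mass of the light ones.

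\begin{lemma}\label{l:entropy}
With sums taken over all scales,
\[
\sum_L\frac{\nu_L}L\le2n,\qquad
\sum_L\sigma_L\ge\frac{\Ent-n\log n}{3\log K}-2n.
\]
\end{lemma}

\begin{proof}
Every heavy segment contains one that is minimal under inclusion among the heavy segments of all scales. These minimal segments are disjoint. One of scale $L'$ lies in exactly one segment of each scale $L\ge L'$. It thus accounts for at most $\sum_{L\ge L'}1/L\le2/L'$ in the first sum, which is at most twice its mass. This proves the first inequality.

The heavy segments of scale $L$ contain at most $nL^2$ lags, so
\[
\sigma_L\ge\sum_{j:\ \lambda_j\le L^{-3}}\lambda_j-\frac nL.
\]
A lag with $\lambda_j>0$ appears in this sum for at least $\log(1/\lambda_j)/(3\log K)-1$ scales. Therefore
\[
\sum_L\sigma_L\ge\frac1{3\log K}\sum_j\lambda_j\log\frac1{\lambda_j}-2n.
\]
By concavity, $\sum_ip_j^i\log(1/p_j^i)\le\lambda_j\log(n/\lambda_j)$. Summing this over $j$ completes the proof.
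\end{proof}

Put $\kappa=16K^3+2$ and $\rho=17K^4$. At scale $L$, the light segments form at most $\nu_L+1$ maximal runs. Scan each run from the left, and repeatedly cut off the shortest string of segments whose mass is at least $\kappa/L$. Call it a \emph{strip}. Its mass is less than $(\kappa+1)/L$.

Within each run, collect the strips into disjoint \emph{bands} of $K$ consecutive strips. Each band has mass less than $\rho/L$, and so does the part of each run left outside the bands. The number of bands is thus finite and at least $L\sigma_L/\rho-\nu_L-1$. Keep $\lfloor L/(4\rho^2)\rfloor$ of them, or all of them if there are fewer. Since $\sigma_L\le n$, the number $m_L$ kept satisfies
\begin{equation}\label{e:mL}
\frac{L\sigma_L}{4n\rho^2}-\nu_L-1\le m_L\le\frac L{4\rho^2}.
\end{equation}

\begin{lemma}\label{l:random}
Let $I$ be a period of scale $L$ such that $\min I$ exceeds every lag in the kept bands. There is a deterministic family of $m_L$ disjoint windows for $I$ in which the expected number of useful windows is at least $m_L/4$.
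\end{lemma}

\begin{proof}
For an interval of lags $D=[j_0,j_1]$, put
\begin{equation}\label{e:window}
\begin{split}
W(D)&=\{s:\ t-s\in D\text{ for all }t\in I\}\\
&=[\max I-j_1,\ \min I-j_0].
\end{split}
\end{equation}
Disjoint intervals $D$ give disjoint sets. Use the kept bands to define the windows, and their strips to define the columns. All of them lie in $[0,\min I]$.

Suppose $j$ belongs to a strip $D$ but not to its first or last segment. Then $t-j\in W(D)$ for every $t\in I$. These lags have mass at least $(\kappa-2)/L$, so each cell has at least $(\kappa-2)/K=16K^2$ packets in expectation.

For an instant $s$ in a column, let $\pi_s$ be the expected number of its packets received in $I_u$. The relevant lags lie in at most two light segments, so $\pi_s\le2/L\le1$. At least one such packet is received with probability at least $1-e^{-\pi_s}\ge\pi_s/2$. These events are independent for different $s$. The number of instants represented in a cell is therefore a sum of independent indicators with mean at least $8K^2$. By Chebyshev's inequality, it falls below $4K^2$ with probability at most $1/(2K^2)$. Since $4K^2\ge2n_x+1$, a union bound shows that each window is rich with probability at least $1/2$.

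At any step of $I$, the expected number of arrivals sampled in the windows is at most $m_L\rho/L$. By independence and \eqref{e:mL}, the expected number of collisions is at most
\[
\frac L2\Big(\frac{m_L\rho}L\Big)^2\le\frac{m_L}8.
\]
A collision involves at most two windows. The expected number of useful windows is thus at least $m_L/2-m_L/4$.
\end{proof}

We can now finish the proof of Theorem \ref{t:main}. For a fixed scale $L$, Lemma \ref{l:random} applies to $T/L-O(1)$ periods as $T\to\infty$. Apply Lemmas \ref{l:transfer} and \ref{l:rank} to finitely many scales, let $T\to\infty$, and then let the number of scales grow. This gives
\begin{equation}\label{e:sum}
\liminf_{T\to\infty}C_T\ge\frac18\sum_L\frac{m_L}L\ge\gamma_1\Ent-\gamma_2,
\end{equation}
where the last step uses \eqref{e:mL} and Lemma \ref{l:entropy}. Here $\gamma_1=1/(96n\rho^2\log K)$, and $\gamma_2>0$ depends only on $n$ and $n_x$. The bound also holds when $\Ent=\infty$. Every step has an output, so $C_T\ge1$. Combining the two bounds gives \eqref{e:main} with $\gamma=\gamma_1/(1+\gamma_1+\gamma_2)$. \hfill$\square$

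\subsection{Lower bound at finite accuracy}
If a filter forgets quickly, very late packets can be dropped with little loss, and the cost above is the price of exactness alone. The next result shows that the cost can persist at finite accuracy when the memory of the filter is as long as the delays.

\begin{theorem}\label{t:robust}
There are absolute constants $\gamma_3,\gamma_4>0$ with the following property. Let $n=n_x=1$, $\varPhi_k=H_k^1=R_k^1=P_0=1$ and $Q_k=d_t^{-2}$, with $d_t\ge1$. Suppose Assumptions \ref{a:noise} and \ref{a:delay} hold, and all finite delays are at most $d_t$. For each horizon and pattern, take a program with affine operations whose mean-square error at every step is at most $\hat P_k+\gamma_3d_t^{-10}$. Then the lower limit, as $T\to\infty$, of the expected number of operations per step is at least $\gamma_4(1+\Ent)$.
\end{theorem}

\begin{proof}
Write $d=d_t$ and $\varepsilon^2=\gamma_3d^{-10}\le1$. The excess error of an output $\tilde x_k$ is $\E(\tilde x_k-\hat x_k)^2$. The covariance of the received measurements is at least $\Id$, so the coefficient vectors of $\tilde x_k$ and $\hat x_k$ differ by at most $\varepsilon$ in norm.

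Use the windows of Lemma \ref{l:random}. Bands exist only if $L\le d$. The last segment of a band has positive mass, so \eqref{e:window} places every window in $[\min I-d,\min I]$.

In a useful window, choose instants $s_1<s_2<s_3$ of packets in the cells $(1,1)$, $(1,2)$ and $(1,3)$. Let $z$ vanish outside $(s_1,s_3)$, let $z_{s_2}=1$, and let $(\Omega z)_s=0$ at the other instants of $(s_1,s_3)$. These equations read
\[
z_{s+1}-2z_s+z_{s-1}=d^{-2}\chi_sz_s,\qquad\chi_s\in\{0,1\}.
\]
Counted from either endpoint toward $s_2$, the sequence $z$ is a multiple of a solution $\phi$ with $\phi_0=0$ and $\phi_1=1$. This solution increases, and summing twice gives $\phi_r\le r+\phi_r/2$ for $r\le d$. Hence $1/(2d)\le z_s\le1$ on $(s_1,s_3)$. The cell $(2,2)$ is nonempty, so $z$ satisfies the conclusions of Lemma \ref{l:bump} with $u=2$. The input \eqref{e:test} equals $(\Omega+J(\mathcal A))z$ and has norm $O(d^2)$.

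Let $\tau$ and $b$ be as in the proof of Lemma \ref{l:rank}. Let $\Pi_s$ be the variance of $x_s$ given those packets of $S_\tau$ that were sampled by instant $s$. The scalar Riccati recursion gives $\Pi_s\ge1/(2d)$ by induction. By \eqref{e:response} and the backward smoothing recursion, the response at $\tau$ has magnitude
\[
z_{s_b}\,\Pi_\tau\prod_{s=s_b}^{\tau-1}\frac{\Pi_s}{\Pi_s+d^{-2}}\ge\frac{e^{-4}}{4d^2},
\]
since $\tau-s_b\le2d$.

Suppose there are $m\ge1$ useful windows. Their inputs have disjoint supports, so they are orthonormal after normalization. Let $Z$ be the $m\times m$ matrix of responses, with a row for each step $\tau$ and a column for each normalized input. Ordered by $\tau$, it is triangular, with diagonal entries of magnitude at least $\delta=\gamma_5d^{-4}$ for an absolute constant $\gamma_5>0$. Its rows have norm at most $1$, because here the KF weights are nonnegative and sum to at most $1$.

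Let $\tilde Z$ be the corresponding matrix for the program. The rows of $Z-\tilde Z$ have norm at most $\varepsilon$, and those of $\tilde Z$ have norm at most $2$. Suppose $\operatorname{rank}\tilde Z\le m/5$. Expand $\det(\tilde Z+(Z-\tilde Z))$ by rows into $2^m$ terms. Terms with more than $m/5$ rows from $\tilde Z$ vanish, so Hadamard's inequality gives
\[
\delta^m\le|\det Z|\le4^m\varepsilon^{4m/5}.
\]
This is false if $\gamma_3<(\gamma_5/4)^{5/2}$. For such $\gamma_3$, the Jacobian of the program from $I_1$ to $I_2$ has rank at least $m/5$. The proof of Lemma \ref{l:transfer} applies to the program's own Jacobians. Hence \eqref{e:sum} holds for its cost with an additional factor $1/5$, and the conclusion follows as before.
\end{proof}

\subsection{Allowable delay on a directed graph}
Consider a strongly connected digraph on $n\ge2$ sensors with diameter $d_g$. Each measurement is forwarded to every node along a fixed shortest-path tree rooted at its sensor. The delay of each packet on each link is uniform on $\{0,\dots,d_t\}$, independently of all other delays, the state and the noises.

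\begin{corollary}\label{c:graph}
Under Assumptions \ref{a:noise} and \ref{a:model}, the optimal long-run cost of exact filtering at each node of this network is $\Theta(\log(d_t+2))$, with constants depending only on $n$, $n_x$ and $n_y$. Algorithm \ref{alg} attains it, and its estimate at step $k$ uses every measurement sampled up to $k-d_gd_t$.
\end{corollary}

\begin{proof}
The end-to-end delays to a fixed node satisfy Assumption \ref{a:delay}. For a remote sensor, the delay is a sum of between $1$ and $d_g$ independent uniform variables. It is at most $d_gd_t$, and its entropy lies between $\log(d_t+1)$ and $\log(d_gd_t+1)$. Since $d_g<n$, Theorem \ref{t:main} gives the claim.
\end{proof}

\begin{remark}
In \cite{yu}, an allowable delay is derived from an accuracy requirement. Corollary \ref{c:graph} gives the limit set by the processor. For a large average budget of $B$ operations per step, the largest admissible $d_t$ is $2^{\Theta(B)}$, compared with $\Theta(B)$ for buffer replay.
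\end{remark}

\section{Examples}\label{s:ex}
The following cases are consequences of Theorem \ref{t:main} for one sensor and any model satisfying Assumptions \ref{a:noise} and \ref{a:model}. One such model is the constant-acceleration vehicle of \cite{yu} with positive definite covariances. Delays are independent and identically distributed in each case.

\subsection{Long routes with little jitter}
Let the delay be $0$, $d$ or $2d$ with equal probability, plus an independent jitter uniform on $\{0,\dots,w\}$, where $w<d$. Then $\Ent=\log(3w+3)$. Replay costs $\Theta(d)$, and the finger-tree guarantee \cite{fiba} is $O(\log d)$. The optimal cost is $\Theta(\log(w+2))$, which does not depend on $d$.

\subsection{Unbounded delays}
If $p_j$ is proportional to $(j+1)^{-3/2}$, the mean delay is infinite and the average cost of replay diverges. The entropy is finite, so Algorithm \ref{alg} has bounded average cost. If $p_j$ is proportional to $1/(j\log^2j)$ for $j\ge2$, every packet still arrives, but the entropy is infinite. No exact filter then has bounded average cost.

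\section{Conclusion}\label{s:concl}
For nondegenerate linear Gaussian models and independent delays with fixed distributions, the average arithmetic cost of exact filtering is of the order of one plus the delay entropy. One buffer attains this order for all delay distributions, and advance knowledge of the delays cannot improve it.

The result determines orders of growth for fixed dimensions and a fixed number of sensors. The constant in the lower bound is very small, and the two bounds do not match in their dependence on $n$. The upper bound is amortized over time, and communication cost is not counted. Lower bounds for correlated delays, and at finite accuracy for general models, remain open.

\end{document}
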